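\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\prob}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\gf}{{\mathbb F}}

\title{Low latency allcast with short erasure codes\\ on arbitrary undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of the $n$ nodes of a connected undirected graph holds $m$ packets which are wanted by all the others, and may broadcast one packet to its neighbours per round. The graph is static and known in advance. If its vertex connectivity is $\kappa$, then every scheme needs $mn/(2\kappa)$ rounds, and schemes which only relay can be slower by a factor of order $\log n$. We show that, on every such graph, $O(mn/\kappa+\log^3 n)$ rounds suffice with a binary erasure code on blocks of $\lceil\log n\rceil$ packets. Nodes only repeat what they have heard, or re-encode blocks which they have decoded. The order of the block length cannot be reduced in the worst case. For $m=1$, the additive term disappears if packets may be cut into $\lceil \log n\rceil^2$ pieces. We also show that if only the sources may encode, and $m\geq\log^3 n$, then the worst-case loss is a factor of $\Theta(\log\log n)$.
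\end{abstract}

\section{Introduction}

In the allcast problem, every node of a network has data which must reach every other node. When transmissions are local broadcasts, coding can be much faster than relaying. Graham, Ganesh and Piechocki~\cite{ggp} demonstrated this on the dense directed random graph $G(n,p)$. There, random relaying takes a number of rounds of order $\log n$, whereas $\lceil 1/p\rceil+2$ rounds suffice with high probability if each transmission is a sum of $O(\log n)$ packets. They left open the extension to general networks, and the design of efficient decoders.

Behind both problems is the question of how much coding a general broadcast network needs. A random graph is an easy case, because every node hears a constant fraction of the sources directly. In a multi-hop network, the standard approach is for relays to keep mixing packets which they cannot decode. The combinations then become dense, and each receiver has to solve one large linear system. It has been unclear whether this mixing is responsible for the logarithmic gain, or whether an ordinary erasure code would do as well.

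We answer this question, up to constant factors and an additive polylogarithmic term, for static undirected networks of known topology. Suppose that each node has $m$ packets and that the vertex connectivity is $\kappa$. Every scheme needs $mn/(2\kappa)$ rounds. We show that $O(mn/\kappa+\log^3 n)$ rounds suffice with blocks of $\lceil\log n\rceil$ packets, with no node ever combining packets which it has not decoded. Decoding takes $O(\log n)$ packet additions per packet. We also find the exact order of the loss when encoding is confined to the sources, as it is with fountain codes. For $m\geq\log^3 n$, the worst-case ratio of the latency of each class of schemes to the unrestricted optimum is as follows.

\begin{center}
\begin{tabular}{lll}
Class of schemes & Ratio & Reference\\ \hline
Relaying only & $\Theta(\log n)$ & \cite{cgk} (for throughput)\\
Coding at the sources only & $\Theta(\log\log n)$ & Theorems~\ref{thm:e2e} and~\ref{thm:e2elower}\\
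Blocks of $g\leq\lceil\log n\rceil$ packets & $\Theta((\log n)/g)$ & Theorem~\ref{thm:main}, Proposition~\ref{prop:short}
\end{tabular}
\end{center}

After reviewing earlier work, we set out the model in Section~\ref{sec:model} and the cut bound in Section~\ref{sec:lower}. The main theorem is proved in Section~\ref{sec:df}. Section~\ref{sec:e2e} treats coding at the sources, Section~\ref{sec:limits} shows what short blocks cannot achieve, and Section~\ref{sec:concl} lists open problems.

\subsection{Related Work}

The closest result is due to Censor-Hillel, Ghaffari and Kuhn~\cite{cgk}, who use the same communication model. They showed that the throughput of relaying is governed by fractional packings of connected dominating sets, that it is always $\Omega(\kappa/\log n)$, and that this is tight. Ene, Korula and Vakilian~\cite{ekv} extended the packing bound to arbitrary node capacities, and removed the logarithm for minor-closed families of graphs.

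Random linear network coding for gossip was introduced by Deb, M\'edard and Choute~\cite{dmc}. As noted in~\cite{cgk}, the analysis of Haeupler~\cite{hae} shows that it has throughput $\Theta(\kappa)$ on every graph, so that the worst-case advantage of coding is $\Theta(\log n)$. That analysis codes across all the packets at once. The usual way to reduce complexity is to code within small blocks, also called generations or chunks~\cite{cwj,mhl}. We know of no earlier result showing that blocks of polylogarithmic length retain a constant fraction of the optimal throughput on every undirected graph, nor of an earlier determination of the loss from coding only at the sources.

The algorithm in~\cite{ggp} needs no knowledge of the graph, and comes within two rounds of the optimum on dense random graphs. Our theorems do not contain that result. They apply to all connected undirected graphs, but use a centrally computed schedule and lose a constant factor.

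Other models behave differently. In undirected networks with edge capacities, coding at most doubles multicast throughput~\cite{lll}. A recent distributed algorithm for that setting broadcasts within a polylogarithmic factor of the optimal time, using a nested hierarchy of sets of nodes~\cite{uob}. In radio networks with collisions, Alon \emph{et al.}~\cite{aghk} exhibited a gap of order $\log\log n$ between coding and routing. Our $\log\log n$ concerns a different pair of schemes, and does not involve collisions.

Our proofs borrow several ideas. Lemma~\ref{lem:structure} grows regions in the manner of Goemans and Williamson~\cite{gw}, selects them greedily as in clustering for facility location~\cite{sta}, and is analysed by the local ratio method~\cite{bbfr}. Joining dominating components by two vertices at a time, as in Lemma~\ref{lem:prune}, is a standard device which also appears in~\cite{cgk}. The reduction from packing to a weighted problem is used in~\cite{ekv}, and we carry it out with exponential weights~\cite{pst}. For scheduling we use random delays~\cite{lmr} and a theorem of Haeupler, Hershkowitz and Wajc~\cite{hhw}. The layered covering construction in Theorem~\ref{thm:e2elower} is similar in spirit to the $\log\log n$ hardness result of Kortsarz and Nutov~\cite{kn} for budgeted trees. The main new idea is to stop growing a region once it shares half of its boundary with others, and to let it decode from a random sample of that boundary.

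\section{System Model}\label{sec:model}

The network is a graph $G=(V,E)$ with $n\geq 16$ nodes. Each node owns $m\geq1$ source packets, each an arbitrary vector in $\gf_2^b$. The case $m=1$ is the one studied in~\cite{ggp}. In each round, each node may broadcast one vector in $\gf_2^b$, which is heard by all its neighbours. There are no collisions. Allcast is complete when every node can compute all $mn$ source packets.

\medskip
\noindent{\bf Assumptions}
\begin{enumerate}
\item[A1.] The graph $G$ is connected, undirected, and the same in every round.
\item[A2.] The graph is known in advance. A scheme specifies, as a function of $G$ and $m$, which nodes transmit in each round and what function of their data they send. It must succeed for all values of the source packets.
\end{enumerate}

By Assumption A2, packets need no headers. We consider two restricted classes of schemes.

A scheme has \emph{block length} $g$ if the source packets are partitioned into blocks of at most $g$ packets, and every transmission is assigned to one block. It must be a function of the sender's own packets in that block, and of the earlier transmissions for that block which the sender has heard. Relaying has block length $1$.

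A scheme is \emph{end-to-end} if every transmission is either a function of the sender's own source packets, or a copy of a transmission which the sender heard earlier.

We write $\kappa$ for the vertex connectivity of $G$, with $\kappa=n-1$ for the complete graph, and set $k=\lceil\kappa/2\rceil$. For $S\subseteq V$, let $G[S]$ be the induced subgraph, and $\partial S$ the set of nodes outside $S$ which have a neighbour in $S$. The set $S$ is \emph{dominating} if $S\cup\partial S=V$. Then
\begin{equation}\label{eq:cut}
|\partial S|\geq\kappa\quad\mbox{if $S$ is a single node, or is non-empty and not dominating.}
\end{equation}
For a function $w$ on $V$, we write $w(S)=\sum_{u\in S}w(u)$. We use $\log$ for the logarithm to base~$2$ and $\ln$ for the natural logarithm. All implied constants are absolute.

\section{A lower bound}\label{sec:lower}

Suppose that the nodes of $S$ must learn $z$ packets owned outside $S$. Once all the other source packets are fixed, everything heard in $S$ is determined by the transmissions of $\partial S$. Hence the nodes of $\partial S$ must make at least $z$ transmissions. We call this the \emph{cut argument}. For a scheme with blocks, it applies to each block separately.

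\begin{prop}\label{prop:cut}
Every scheme needs at least $mn/(2\kappa)$ rounds.
\end{prop}

\begin{proof}
If $G$ is complete, let $S$ be a single node. Otherwise, let $S$ be a smallest component left after deleting a minimum vertex cut. In both cases $|S|\leq n/2$ and $|\partial S|\leq\kappa$. By the cut argument, the nodes of $\partial S$ make at least $mn/2$ transmissions.
\end{proof}

\section{Decode-and-forward with short blocks}\label{sec:df}

Fix an integer $1\leq g\leq\lceil\log n\rceil$, and let $N=8g$. We use a binary linear code of dimension $g$, length $N$ and minimum distance greater than $2g$. Such a code exists: by Hoeffding's inequality and the union bound, a uniformly random generator matrix maps some non-zero message to a word of weight at most $2g$ with probability at most $2^ge^{-g}<1$. The code turns a block of $g$ packets into $N$ \emph{coded packets}, any $6g$ of which determine the block.

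For $X\subseteq V$, an \emph{$X$-path} from $x$ to $v$ is a path from $x$ to $v$ all of whose nodes, except possibly $v$, lie in $X$. A \emph{plan} with root $r$ and $L$ stages consists of sets $X_1,\ldots,X_N\subseteq V$ and a partition of $V$ into $V_0=\{r\},V_1,\ldots,V_L$, with the following property:
\begin{quote}
for each $j\geq1$ and $v\in V_j$, there are at least $7g$ indices $i$ for which there is an $X_i$-path from a node of $V_0\cup\cdots\cup V_{j-1}$ to $v$.
\end{quote}
The set $X_i$ consists of the nodes responsible for sending coded packet $i$. It need not be connected or dominating.

\medskip
\noindent{\bf Algorithm DF($g$)}
\begin{enumerate}
\item If $m\geq g$, each node divides its own packets into $\lceil m/g\rceil$ blocks. Otherwise, list all the source packets node by node, and cut the list into consecutive blocks of $g$. Incomplete blocks are padded with zeros. The \emph{root} of a block is the owner of its first packet.
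\item Each source packet is relayed to the root of its block, if it is not already there. The root computes the $N$ coded packets.
\item Each block is spread according to a plan of its own, in a sequence of \emph{steps}. In a step, for every $i$, each node of $X_i$ which holds coded packet $i$ and has not yet sent it broadcasts it. For $j=1,\ldots,L$ in turn, stage $j$ lasts until every node of $V_j$ holds at least $6g$ coded packets. The nodes of $V_j$ then decode the block and compute all $N$ coded packets.
\end{enumerate}

A step may require several transmissions from one node, and all blocks share the network. To complete the description, we must choose the plans and fit their steps into rounds. Our main result says that this can be done efficiently.

\begin{theorem}\label{thm:main}
Suppose that Assumptions A1 and A2 hold.
\begin{enumerate}
\item[(a)] For all $m\geq1$ and $1\leq g\leq\lceil\log n\rceil$, Algorithm DF($g$) can be scheduled to complete allcast in
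$$
O\Bigl(\frac{\log n}{g}\cdot\frac{mn}{\kappa}+\log^3 n\Bigr)
$$
rounds. In particular, block length $\lceil\log n\rceil$ achieves $O(mn/\kappa+\log^3 n)$ rounds.
\item[(b)] If $m=1$ and $b\geq\lceil\log n\rceil^2$, then allcast can be completed in $O(n/\kappa)$ rounds by cutting each packet into $\lceil\log n\rceil^2$ pieces. Every transmitted piece is a sum of at most $\lceil\log n\rceil$ pieces of a single source packet.
\end{enumerate}
The schedules can be computed in expected time polynomial in $n$ and $m$.
\end{theorem}

By Proposition~\ref{prop:cut}, part (b) is within a constant factor of the optimum on every graph. The same holds for part (a), with $g=\lceil\log n\rceil$, whenever $mn/\kappa\geq\log^3n$. Decoding and re-encoding a block take $O(g^2)$ packet additions, so each node performs $O(g)$ additions per source packet.

The proof has two parts. We first show that, for any weights on the nodes, there is a plan in which a typical set $X_i$ has a small share of the total weight. For $g=\lceil\log n\rceil$ this share is $O(1/\kappa)$, whereas a connected dominating set may need a share of order $(\log n)/\kappa$. We then use the weights to balance the load over the blocks, and schedule the resulting transmissions. We begin with a lemma on removing redundant nodes.

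\begin{lemma}\label{lem:prune}
Let $Y\subseteq X\subseteq V$, and let $K_1,\ldots,K_q\subseteq X$ induce connected subgraphs. Let $P\subseteq V$ be disjoint from all the $K_i$, and suppose that each node of $P$ has a neighbour in some $K_i$. Then there is a set $X'$ with $(X\setminus P)\cup Y\subseteq X'\subseteq X$ and
$$
|X'\cap P|\leq 2(|Y|+q),
$$
such that any two nodes of $Y$ which are connected in $G[X]$ are connected in $G[X']$.
\end{lemma}

\begin{proof}
Start with $X'=(X\setminus P)\cup Y$. Call a component of $G[X']$ \emph{marked} if it contains some $K_i$ or a node of $Y\setminus P$. There are at most $q+|Y\setminus P|$ marked components, and every node of $Y$ lies in one.

Suppose that two distinct marked components are joined by a path in $G[X]$. Let $u_1,\ldots,u_j$ be the nodes of this path outside $X'$, in order. They belong to $P$, so each $u_i$ has a neighbour in some marked component $C_i$. Let $C_0$ and $C_{j+1}$ be the components at the ends of the path. As $C_0\neq C_{j+1}$, there is an $i\in\{0,\ldots,j\}$ with $C_i\neq C_{i+1}$. Add $u_i$ and $u_{i+1}$ to $X'$, omitting either one if it is undefined. This joins $C_i$ to $C_{i+1}$, because the intervening part of the path already lies in $X'$.

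Each such operation adds at most two nodes and reduces the number of marked components. When no operation is possible, $X'$ has the required connections, and $|X'\cap P|\leq|Y\cap P|+2(q+|Y\setminus P|)$.
\end{proof}

The next lemma is the main step. It gives each node $v$ a large set $A_v$ of possible helpers. A helper $u$ obtains the data from a node $f(u)$, which will decode before $v$ does. Any collection of helpers can be connected at low cost, both to the nodes which supply them and to all the nodes which they help.

\begin{lemma}\label{lem:structure}
Let $r\in V$, let $w$ assign positive integer weights to the nodes with $w(r)=1$, and let $W=w(V)$. One can give each node $u$ a \emph{lifetime} $\lambda(u)$, a \emph{feeder} $f(u)\in V$ and a \emph{price} $\pi(u)\geq0$, and each node $v\neq r$ a set $A_v$ of at least $k$ nodes, so that $\pi(V)\leq 9W$ and the following hold.
\begin{enumerate}
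\item[(i)] $\lambda(r)=\infty$, and on $V\setminus\{r\}$ the lifetime takes at most $\log n+3$ values, all finite.
\item[(ii)] If $v\neq r$ and $u\in A_v$, then $\lambda(f(u))>\lambda(v)$.
\item[(iii)] For every $R\subseteq V$ there is a set $X(R)$ with
$$
w(X(R))\leq\frac{8W}{k}+\pi(R),
$$
such that for all $v\neq r$ and $u\in A_v\cap R$ there is an $X(R)$-path from $f(u)$ to $v$.
\end{enumerate}
These objects, and $X(R)$ for a given $R$, can be computed in time polynomial in $W$.
\end{lemma}

\begin{proof}
Call a node an \emph{anchor} if none of its neighbours has less than half its weight. The root is an anchor. From any node $u$, repeatedly moving to a neighbour of less than half the current weight leads to an anchor. Fix such a path $D(u)$, which includes $u$, and note that $w(D(u))\leq2w(u)$.

\medskip
\emph{The construction.} At each time $t=0,1,2,\ldots$ we have a set $H_t$ of \emph{hubs}, containing $r$. Initially, $H_0$ is the set of all anchors, and we put $K_0(x)=\{x\}$ for $x\in H_0$. For $t\geq1$ we also have non-negative integer residual weights $w_t$, whose zero set $Z_t$ contains $H_t$. We then let $K_t(x)$ be the component of $G[Z_t]$ containing the hub $x$. Let $t^*$ be the first time $t\geq1$ at which $K_t(r)$ is dominating. At each time $t<t^*$, do the following.
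\begin{enumerate}
\item Go through the hubs, starting with $r$. If $\partial K_t(x)$ contains at least $k$ nodes not yet claimed at time $t$, then $x$ claims $k$ of them. Let $Q_t$ be the set of hubs which make a claim, and $P_t$ the set of claimed nodes, so that $|P_t|=k|Q_t|$.
\item Call $t$ a \emph{cull} if $t=0$ or $|Q_t|\leq|H_t|/2$. At a cull, put $H_{t+1}=Q_t$, and for each $v\in H_t\setminus Q_t$ put $\lambda(v)=t$ and $A_v=\partial K_t(v)\cap P_t$. If $t$ is not a cull, put $H_{t+1}=H_t$.
\item If $t=0$, let $w_1$ be zero on $Q_0$ and equal to $w$ elsewhere. If $t\geq1$, obtain $w_{t+1}$ from $w_t$ by subtracting $1$ on $P_t$.
\end{enumerate}

For $t\geq1$, the nodes of $\partial K_t(x)$ lie outside $Z_t$. Thus $P_t\cap Z_t=\emptyset$ for $1\leq t<t^*$, the weights stay non-negative, and the sets $Z_t$ increase. It also follows that a dominating component of $G[Z_t]$ is the whole of $Z_t$. Hence no $K_t(x)$ is dominating for $1\leq t<t^*$, and (\ref{eq:cut}) gives $|\partial K_t(x)|\geq\kappa$ for all $0\leq t<t^*$. In particular, $r$ always makes a claim. The total residual weight therefore keeps falling, and $t^*$ is finite. A hub $v$ which makes no claim has at most $k-1$ unclaimed nodes in $\partial K_t(v)$, so $|A_v|\geq\kappa-k+1\geq k$.

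We count $t^*$ as a final cull. At this time $Q_{t^*}=\{r\}$, and $r$ claims an arbitrary set $P_{t^*}$ of $k$ nodes. Each $v\in H_{t^*}\setminus\{r\}$ gets $\lambda(v)=t^*$ and $A_v=P_{t^*}$. Note that $K_{t^*}(v)=K_{t^*}(r)$ is dominating. We also put $\lambda(r)=\infty$. If $v$ is not an anchor, we put $\lambda(v)=-1$ and $A_v=\partial\{v\}$.

If a node $u$ is claimed at some cull, let $\tau(u)$ be the \emph{last} such cull, and let $f(u)$ be the hub which claims $u$ at that time. Otherwise, let $\tau(u)=0$, and let $f(u)$ be the anchor at the end of $D(u)$. Define
$$
\pi(u)=3w(u)+2\tau(u).
$$

\emph{Properties (i) and (ii).} Each cull strictly between $0$ and $t^*$ removes at least half of the hubs, so there are at most $\log n$ of them. The only other finite lifetimes are $-1$, $0$ and $t^*$. This proves (i).

Every feeder is an anchor, which gives (ii) when $\lambda(v)=-1$. Otherwise, each $u\in A_v$ is claimed at the cull $\lambda(v)$, so $\tau(u)\geq\lambda(v)$. Its feeder survives the cull $\tau(u)$, so $\lambda(f(u))>\tau(u)$. This proves (ii).

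\medskip
\emph{Counting the hubs.} At each time $1\leq t<t^*$, the total residual weight falls by $k|Q_t|$, and $|H_{t+1}|\leq2|Q_t|$. Hence
\begin{equation}\label{eq:count}
\sum_{t=1}^{t^*-1}|Q_t|\leq\frac Wk,\qquad \sum_{t=2}^{t^*}|H_t|\leq\frac{2W}{k}.
\end{equation}
At time $0$, the hubs in $Q_0$ claim disjoint sets of $k$ neighbours, each neighbour having at least half the weight of its hub. Hence
\begin{equation}\label{eq:first}
|H_1|=|Q_0|\leq\frac nk\leq\frac Wk,\qquad w(Q_0)\leq\frac{2W}{k}.
\end{equation}
At a cull $1\leq t<t^*$, at least $|Q_t|$ hubs are given lifetime $t$, while $Q_{t^*}=\{r\}$. Therefore
$$
\tau(V)\leq k\sum_{\mathrm{culls}\ t\geq1}t\,|Q_t|
\leq k\sum_{v\in H_1}\min\{\lambda(v),t^*\}
=k\sum_{t=1}^{t^*}|H_t|\leq3W.
$$
It follows that $\pi(V)\leq9W$.

\medskip
\emph{Property (iii).} Fix $R$. For $1\leq t\leq t^*$, let $R_t=\{u\in R:\tau(u)\geq t\}$ and $Y_t=H_t\cup R_t$. The sets $Y_t$ decrease with $t$. Working backwards from $t=t^*$, we construct sets $U_t\supseteq Y_t\cup Z_t$ with two properties.
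\begin{enumerate}
\item[(P1)] If $t\leq j\leq t^*$, $x\in H_j$, and $u\in R_j$ lies in $K_j(x)\cup\partial K_j(x)$, then $x$ and $u$ are connected in $G[U_t]$.
\item[(P2)] $w_t(U_t)\leq w(R_t)+2\sum_{j=t}^{t^*-1}\bigl(|Y_{j+1}|+|Q_j|\bigr)$.
\end{enumerate}
The set $U_{t^*}=Z_{t^*}\cup R_{t^*}$ has both. Given $U_{t+1}$, apply Lemma~\ref{lem:prune} with $X=U_{t+1}$, $Y=Y_{t+1}$, $P=P_t$ and the sets $K_t(x)$, $x\in Q_t$. These sets lie in $Z_t\subseteq Z_{t+1}\subseteq U_{t+1}$, so the hypotheses hold. The resulting set $X'$ contains $Z_t$ and $Y_{t+1}$. Put $U_t=X'\cup R_t$.

For $j>t$, the pairs in (P1) lie in $Y_{t+1}$, so they remain connected. For $j=t$, they are connected through $K_t(x)\subseteq Z_t\subseteq U_t$. Moreover,
$$
w_t(X')=w_{t+1}(X')+|X'\cap P_t|\leq w_{t+1}(U_{t+1})+2\bigl(|Y_{t+1}|+|Q_t|\bigr),
$$
and $U_t\setminus X'\subseteq R_t\setminus R_{t+1}$. As $w_t\leq w$, this gives (P2), and completes the induction.

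Now let $X(R)=U_1\cup\bigcup_{u\in R}D(u)$. Since $\sum_{j\geq2}|R_j|\leq\tau(R)$, we obtain from (P2), (\ref{eq:count}) and (\ref{eq:first}) that
\begin{align*}
w(X(R))&\leq w(Q_0)+w_1(U_1)+2w(R)\\
&\leq\frac{2W}{k}+w(R)+2\Bigl(\frac{2W}{k}+\tau(R)+\frac Wk\Bigr)+2w(R)
=\frac{8W}{k}+\pi(R).
\end{align*}

It remains to find the paths. Each $u\in R$ is connected to $f(u)$ in $G[X(R)]$. If $u$ was never claimed at a cull, the path $D(u)$ shows this. If the last cull at which it was claimed is $0$, then it is adjacent to $f(u)\in Z_1$. Otherwise, use (P1) with $j=\tau(u)$ and $x=f(u)$.

Suppose in addition that $u\in A_v$. If $\lambda(v)\leq0$, then $v$ is adjacent to $u$. Otherwise $\tau(u)\geq\lambda(v)\geq1$, and (P1) with $j=\lambda(v)$ and $x=v$ connects $u$ to $v$ in $G[X(R)]$. In both cases there is an $X(R)$-path from $f(u)$ to $v$.

The claim about running time holds because $n\leq W$ and $t^*\leq W+1$.
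\end{proof}

We obtain plans by choosing the sets $R$ at random. Call $w$ \emph{admissible for $r$} if its values are positive integers, $w(r)=1$ and $w(V)\leq2n$. Call a plan \emph{$s$-light} for $w$ if
$$
\sum_{i=1}^N w(X_i)\leq\frac{68sNn}{k}.
$$

\begin{lemma}\label{lem:plan}
Let $s_1=6+\ln(4n)/g$. For every $r$ and every $w$ admissible for $r$, there is an $s_1$-light plan with root $r$ and at most $\log n+3$ stages. It can be found in expected polynomial time.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:structure}, and let $V_0,V_1,\ldots,V_L$ be the classes of nodes of equal lifetime, in decreasing order of lifetime. Put $s=s_1$. Let $R_1,\ldots,R_N$ now denote independent random sets, each containing every node independently with probability $\min\{1,s/k\}$. Put $X_i=X(R_i)$. Then
\begin{equation}\label{eq:mean}
\E\sum_{i=1}^Nw(X_i)\leq N(8+9s)\frac{2n}{k}\leq\frac{34sNn}{k}.
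\end{equation}
By Markov's inequality, the weight condition holds with probability at least $1/2$.

Call $i$ bad for $v\neq r$ if $A_v\cap R_i=\emptyset$. These events are independent over $i$, and each has probability at most $e^{-s_1}$. Hence
\begin{equation}\label{eq:bad}
\prob(\mbox{at least $g$ indices are bad for $v$})\leq2^{8g}e^{-s_1g}\leq\frac1{4n}.
\end{equation}
If $i$ is not bad for $v$, then properties (ii) and (iii) give an $X_i$-path to $v$ from an earlier class. By the union bound, we obtain an $s_1$-light plan with probability at least $1/4$. This can be checked in polynomial time, so we repeat until it happens.
\end{proof}

We turn to scheduling, for which we use the following result \cite[Theorem 1.2]{hhw}. Consider rooted trees in an $n$-node undirected graph, each with a packet which must travel along the tree from its root to all its leaves. An edge carries one packet per round, and nodes may copy packets. If every tree has depth at most $D$ and every edge lies in at most $C$ trees, then there is a schedule of length $O(C+D+\log^2n)$. It is also shown in~\cite{hhw} that such a schedule can be computed in polynomial time.

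In our model, a \emph{relay tree} is a rooted tree in $G$, together with a packet held by its root. It is \emph{executed} when every node of the tree has broadcast that packet.

\begin{lemma}\label{lem:trees}
A family of relay trees of depth at most $D$, with each node in at most $C$ trees, can be executed in $O(C+D+\log^2n)$ rounds.
\end{lemma}

\begin{proof}
Form a graph with nodes $u^-,u^+$ and an edge $u^-u^+$ for each $u\in V$, and an edge $u^+v^-$ for each ordered pair $(u,v)$ of neighbours. Replace a relay tree with root $x$ by the tree with root $x^-$ which uses $u^-u^+$ for each of its nodes $u$, and $u^+v^-$ whenever $u$ is the parent of $v$. The new trees have depth at most $2D+1$, and each edge lies in at most $C$ of them. Take the schedule given by~\cite{hhw}, and let $u$ broadcast a packet in the round in which that packet crosses from $u^-$ to $u^+$. By then, the parent of $u$, if there is one, has already broadcast it.
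\end{proof}

\begin{lemma}\label{lem:schedule}
Let $1\leq s\leq n$ and $F=\lceil\log n\rceil^2$. Suppose that, for every $r$ and every $w$ admissible for $r$, we are given an $s$-light plan with root $r$ and at most $\log n+3$ stages. Then Algorithm DF($g$), using only these plans, can be completed in $O(smn/\kappa+\log^3n)$ rounds. If $m=F$ and each node may instead broadcast $F$ packets per round, then it can be completed in $O(sn/\kappa)$ rounds.
\end{lemma}

\begin{proof}
We may assume that $m\leq2n$. A larger instance can be divided into batches with between $n$ and $2n$ packets per node, and for such a batch the term $\log^3n$ is absorbed by $smn/\kappa$. There are $J\leq2mn/g$ blocks, and each node is the root of at most $\lceil m/g\rceil$ of them.

\medskip
\emph{Gathering.} By Menger's theorem, any two nodes are joined by $\kappa$ internally disjoint paths. At least half of these have at most $2n/\kappa$ internal nodes. For each packet which is not at its root, choose one of these short paths uniformly and independently. A given node is internal to the chosen path with probability at most $2/\kappa$. By Chernoff's inequality, with probability at least $1/2$, every node is internal to $O(mn/\kappa+\log n)$ paths. Each node also starts at most $m$ paths. Apply Lemma~\ref{lem:trees} to the paths with their last nodes removed. This completes the gathering in $O(mn/\kappa+\log^2n)$ rounds.

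\medskip
\emph{Balancing the load.} We choose the plans one block at a time. If block $j$ has root $r_j$ and sets $X_1,\ldots,X_N$, put $a_j(u)=|\{i:u\in X_i\}|/N$ for $u\neq r_j$, and $a_j(r_j)=0$. Let
$$
\ell_j(u)=a_1(u)+\cdots+a_j(u),\qquad\Phi_j=\sum_{u\in V}2^{\ell_j(u)},
$$
so that $\Phi_0=n$. For block $j$, use the given plan for the weights $w(r_j)=1$ and $w(u)=\lceil n2^{\ell_{j-1}(u)}/\Phi_{j-1}\rceil$, $u\neq r_j$. These are admissible. Since $2^a\leq1+a$ on $[0,1]$,
$$
\Phi_j-\Phi_{j-1}\leq\sum_u2^{\ell_{j-1}(u)}a_j(u)\leq\frac{\Phi_{j-1}}{n}\sum_uw(u)a_j(u)\leq\frac{68s}{k}\Phi_{j-1}.
$$
Hence $\ell_J(u)\leq\log\Phi_J\leq\log n+99sJ/k$ for all $u$. Including the blocks of which it is the root, each node makes at most
$$
C=N\Bigl(\log n+\frac{99sJ}{k}+\Bigl\lceil\frac mg\Bigr\rceil\Bigr)=O\Bigl(\frac{smn}{\kappa}+\log^2n\Bigr)
$$
transmissions in part 3 of the algorithm, and at most $N$ for any one block.

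\medskip
\emph{The number of steps.} Consider a step in stage $j$ of one block. At its start, some $v\in V_j$ holds fewer than $6g$ coded packets, while all nodes of $V_0\cup\cdots\cup V_{j-1}$ hold all of them. So there are at least $g$ indices $i$ such that $v$ lacks packet $i$, but there is an $X_i$-path to $v$ from a node which holds it. The last holder on this path belongs to $X_i$. It has not yet sent packet $i$, since its successor lacks it, so it does so in this step. Thus every step contains at least $g$ transmissions. The block has at most $\sum_i|X_i|\leq\sum_iw(X_i)$ transmissions in all, so it finishes within $\Delta=544sn/k$ steps.

\medskip
\emph{Interleaving the blocks.} Suppose that the steps of each block have been divided into at most $S$ non-empty \emph{segments} of consecutive steps. Give each block an independent delay, uniform on $\{1,\ldots,\lceil C/F\rceil\}$. Assign the $i$th segment of a block with delay $\delta$ to \emph{frame} $\delta+i$. The number $\xi$ of transmissions by a given node in a given frame is a sum of independent random variables in $[0,N]$, one for each block, and $\E\xi\leq F$. Hence $\E2^{\xi/N}\leq e^{F/N}\leq2^{2F/N}$. As $F/N\geq(\log n)/8$, for any $c>0$,
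$$
\prob\bigl(\xi\geq(c+2)F\bigr)\leq2^{-cF/N}\leq n^{-c/8}.
$$
At most $\lceil C/F\rceil+\Delta=O(n^3)$ frames can be used. So, for a sufficiently large constant $c$, with probability at least $1/2$ every node has at most $(c+2)F$ transmissions in every frame. Fix such delays, and carry out the $\lceil C/F\rceil+S$ frames in order.

For the first claim, divide each stage into as few segments of at most $F$ steps as possible, so that $S\leq\Delta/F+\log n+3$. No decoding takes place within a segment. Its transmissions of any one coded packet therefore form disjoint relay trees of depth less than $F$. The roots are the senders which held the packet when the segment began, and the parent of any other sender is a node from which it first heard the packet. By Lemma~\ref{lem:trees}, a frame takes $O(F)$ rounds. The total is
$$
O(C+\Delta+F\log n)=O(smn/\kappa+\log^3n).
$$

For the second claim, no gathering is needed because $m\geq g$. Let each segment be a single step. All packets to be sent in a frame are then held at its start, so the frame takes $O(1)$ rounds of $F$ packets per node. The total is $O(C/F+\Delta)=O(sn/\kappa)$.
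\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $s_1\leq n$, and $s_1=O((\log n)/g)$ because $g\leq\lceil\log n\rceil$. Part (a) thus follows from Lemma~\ref{lem:plan} and the first claim of Lemma~\ref{lem:schedule}.

For part (b), cut each packet into $F$ pieces of $\lceil b/F\rceil$ bits, padding with zeros. Treat the pieces as packets, and take $g=\lceil\log n\rceil$, so that $s_1=O(1)$. Each block consists of pieces of one source packet. As $b\geq F$, a node can broadcast $F$ pieces in two rounds. The second claim of Lemma~\ref{lem:schedule} now applies.

Every random choice made above, including that of the code, succeeds with probability bounded away from zero and can be checked in polynomial time. This gives the claim about computation.
\end{proof}

\section{End-to-end coding}\label{sec:e2e}

In Algorithm DF($g$), a node which has decoded a block may regenerate coded packets which it never heard. We now determine what this ability is worth. If $m\geq g$ and every plan has a single stage, then only the owner of a block sends packets which it has encoded itself, and the algorithm is end-to-end.

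\begin{theorem}\label{thm:e2e}
Suppose that Assumptions A1 and A2 hold, and that $m\geq\lceil\log n\rceil$. Then there is an end-to-end scheme of block length $\lceil\log n\rceil$ which completes allcast in
$$
O\Bigl(\frac{mn}{\kappa}\log\log n+\log^3n\Bigr)
$$
rounds.
\end{theorem}

\begin{proof}
Take $g=\lceil\log n\rceil$ and $s=s_1+\ln(\log n+3)$. Then $s\leq n$ and $s=O(\log\log n)$. By Lemma~\ref{lem:schedule}, it suffices to find an $s$-light plan with one stage for every root $r$ and admissible $w$.

Apply Lemma~\ref{lem:structure}, and let $R$ contain each node independently with probability $\min\{1,s/k\}$. Fix $v\neq r$, and put $v_0=v$. Given $v_j\neq r$, test the nodes $u\in A_{v_j}$ for membership of $R$, in non-decreasing order of $\lambda(f(u))$. Stop at the first $u$ which lies in $R$, and put $v_{j+1}=f(u)$. If there is none, the search fails.

By property (ii), the lifetimes of $v_0,v_1,\ldots$ strictly increase. By the order of testing, each node $u$ tested before we reach $v_j$ has $\lambda(f(u))\leq\lambda(v_j)$. On the other hand, each $u\in A_{v_j}$ has $\lambda(f(u))>\lambda(v_j)$. So no node of $A_{v_j}$ has been tested before, and the conditional probability of failing at $v_j$ is at most $e^{-s}$. By property (i), the search makes at most $\log n+3$ such attempts. It therefore reaches $r$, except with probability at most $(\log n+3)e^{-s}=e^{-s_1}$.

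If the search reaches $r$, property (iii) gives an $X(R)$-path from $v_{j+1}$ to $v_j$ for each $j$. Their concatenation contains an $X(R)$-path from $r$ to $v$.

Now take $N$ independent copies $R_i$ of $R$, and put $X_i=X(R_i)$. Call $i$ bad for $v$ if there is no $X_i$-path from $r$ to $v$. The bounds (\ref{eq:mean}) and (\ref{eq:bad}) hold as before. So, with probability at least $1/4$, these sets and the partition $V_0=\{r\}$, $V_1=V\setminus\{r\}$ form an $s$-light plan.
\end{proof}

The factor $\log\log n$ arises because a coded packet may be lost at any of about $\log n$ levels, and is never replaced. The next theorem shows that this cannot be avoided, whatever code and block length the sources use.

\begin{theorem}\label{thm:e2elower}
For every sufficiently large integer $d$, there is a graph with $\kappa=d=\Theta(\log\log n)$ on which, for every $m$, every end-to-end scheme needs at least
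$$
\frac{mn}{32}=\Omega\Bigl(\frac{mn}{\kappa}\log\log n\Bigr)
$$
rounds.
\end{theorem}

\begin{proof}
Let $\Lambda=3^d$ and $B=\binom{2d}{d}$. A \emph{cell} is a clique on $d$ nodes. A gadget of height $0$ is a single cell. A gadget of height $h\geq1$ has a top cell, said to be of height $h$, and $2d$ further nodes called the \emph{gates} of that cell, each adjacent to the whole cell. For each set of $d$ of these gates, it also has a separate gadget of height $h-1$, whose top cell is completely joined to those $d$ gates. We call that cell a \emph{child} of the top cell, and those $d$ gates its \emph{entrances}. Let $G$ consist of two gadgets of height $\Lambda$, with their top cells completely joined.

After deleting fewer than $d$ nodes, every cell retains a node and every child retains an entrance, so the graph stays connected. The entrances of a child form a cut. Thus $\kappa=d$. Also $B^\Lambda\leq n\leq12dB^\Lambda$, so $\log n=\Theta(d3^d)$ and $d=\Theta(\log\log n)$.

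Give each gate of a cell of height $h$ the weight $B^{h-\Lambda}$, and give all other nodes weight zero. The total weight is $4d\Lambda$.

In an end-to-end scheme, every transmission can be traced back, through copies, to an \emph{original}: a transmission by some node $z$ of a function of its own packets. Fix an original, and let $X$ be the set of nodes which send it or one of its copies. Then $G[X]$ is connected and contains $z$.

Consider the gadget of height $\Lambda$ which does not contain $z$. Call its top cell \emph{reached}, and call any other of its cells reached if $X$ contains one of its entrances. As $G[X]$ is connected, a cell of this gadget with a gate in $X$ is reached. Let $\rho_h$ be the fraction of its $B^{\Lambda-h}$ cells of height $h$ which are reached. Then $\rho_0\leq\rho_1\leq\cdots\leq\rho_\Lambda=1$. We claim that
\begin{equation}\label{eq:weight}
\mathrm{weight}(X)\geq\frac{\rho_0\Lambda d}{8}.
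\end{equation}

We may assume that $\rho_0>0$. For $h\geq1$, let $j_h$ be the average number of gates in $X$ per reached cell of height $h$. The weight of $X$ is at least $\sum_{h=1}^\Lambda\rho_hj_h$. In particular, it is at least $j_\Lambda\geq1$. If $j_h>d/4$ for at least $\Lambda/2$ values of $h$, then (\ref{eq:weight}) follows at once.

Otherwise, $j_h\leq d/4$ for at least $\Lambda/2$ values of $h$. For each of these, at least half of the reached cells of height $h$ have at most $d/2$ gates in $X$. If a cell has $j\leq d/2$ gates in $X$, then the fraction of its children which are not reached is
$$
\prod_{i=0}^{j-1}\frac{d-i}{2d-i}\geq3^{-j}\geq\Lambda^{-1/2}.
$$
Hence $\rho_{h-1}\leq(1-\frac12\Lambda^{-1/2})\rho_h$ for these $h$. It follows that $\rho_0\leq\exp(-\sqrt\Lambda/4)\leq8/(\Lambda d)$ when $d$ is large. Since $X$ has weight at least $1$, (\ref{eq:weight}) holds in this case too.

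Fix $z$, the packets of all other sources, and a cell of height $0$ in the gadget not containing $z$. Everything heard in this cell is determined by the originals of $z$ which reach it, so there must be at least $m$ of them. Averaging over these cells, the sum of $\rho_0$ over the originals of $z$ is at least $m$.

Now count each transmission with the weight of its sender. By (\ref{eq:weight}), summing over all $z$, the total is at least $nm\Lambda d/8$. One round contributes at most $4d\Lambda$, which proves the theorem.
\end{proof}

\section{Limits of short blocks}\label{sec:limits}

We finish with two limits on improving Theorem~\ref{thm:main}. Both allow arbitrary coding within a block, including mixing by nodes which have not decoded it. The first shows that the dependence on $g$ is of the right order.

\begin{prop}\label{prop:short}
For every sufficiently large $n$ there is a graph with $\kappa=\Theta(\sqrt n)$ on which, for all $m\geq1$ and $g\leq\lceil\log n\rceil$, every scheme of block length $g$ needs $\Omega\bigl(\frac{\log n}{g}\cdot\frac{mn}{\kappa}\bigr)$ rounds.
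\end{prop}

\begin{proof}
Take the undirected random graph $G(n,p)$ with $p=n^{-1/2}$. With probability tending to $1$, its connectivity equals its minimum degree \cite[Chapter 7]{bol}, which is $(1+o(1))\sqrt n$.

Let $\gamma=\lfloor\frac14\sqrt n\ln n\rfloor$. For large $n$ we have $(1-p)^\gamma\geq n^{-1/3}$. So a given set of $\gamma$ nodes is dominating with probability at most $\exp(-n^{2/3}/2)$. There are at most $\exp(\sqrt n\ln^2n)$ such sets, so with probability tending to $1$ none is dominating. Fix a graph with both properties.

The nodes which own a packet of a given block, or transmit for it, form a dominating set. Each block therefore needs at least $\gamma-g$ transmissions. There are at least $mn/g$ blocks and at most $n$ transmissions per round. So the number of rounds is at least $m(\gamma-g)/g$.
\end{proof}

The second shows that the constant factor cannot be brought below $2$, even by blocks of polynomial length.

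\begin{prop}\label{prop:two}
There is a sequence of graphs with $n\to\infty$ on which, for every $m$, every scheme of block length $g=o(n^{1/4})$ needs at least $2-o(1)$ times as many rounds as the best unrestricted scheme.
\end{prop}

\begin{proof}
Take a clique $S$ of $M^4$ nodes, and a grid of nodes $u_{ij}$, $1\leq i,j\leq M$, with no edges between grid nodes. For each row $i$, add nodes $a_i$ and $c_i$ adjacent to the whole row, and join $a_i$ to all of $S$. For each column $j$, add a clique $C_j$ of $M$ nodes, completely joined to that column. Then $n=M^4+2M^2+2M$.

We first give an unrestricted scheme. The nodes of $S$ broadcast their own packets in $m$ rounds. Divide these packets into $mM^3$ batches of $M$, and spread a batch $x_1,\ldots,x_M$ in five rounds as follows.
\begin{enumerate}
\item Each $a_i$ sends $x_i$.
\item Each $u_{jj}$ sends $x_j$.
\item One node of each $C_j$ sends $x_j$.
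\item Each $u_{ij}$ with $i\neq j$ sends $x_i+x_j$. Now every $c_i$, and every node of every $C_j$, knows the batch.
\item The other $M-1$ nodes of each $C_j$ send the packets $x_i$, $i\neq j$. Now the grid nodes know the batch too.
\end{enumerate}
Each node transmits in at most one of these five rounds, so a new batch can start in every round. The $O(mM^2)$ packets owned outside $S$ can be flooded one at a time, as the graph has bounded diameter. The total is $(1+O(1/M))mM^3$ rounds.

Now consider a scheme of block length $g$ which takes $T$ rounds, and a block with $z\leq g$ packets owned in $S$. Call row $i$ \emph{active} if $a_i$ or $c_i$ transmits for this block, and let $y$ be the number of active rows.

Apply the cut argument to $C_j$ together with the nodes of column $j$ in inactive rows. It shows that the nodes of column $j$ in active rows make at least $z$ transmissions for the block. Applied to $\{c_i\}$, it shows that each inactive row makes at least $z$ as well. So the grid makes at least $zM+z(M-y)\geq2zM-gy$ transmissions for the block.

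Over all blocks, the values of $z$ sum to $mM^4$, and those of $y$ sum to at most $2MT$. Hence $M^2T\geq2mM^5-2gMT$, that is, $T\geq2mM^3/(1+2g/M)$. As $g=o(M)$, the claim follows.
\end{proof}

\section{Conclusion}\label{sec:concl}

On a static undirected broadcast network of known topology, the logarithmic advantage of network coding for allcast does not depend on mixing undecoded packets. An erasure code on blocks of logarithmic length attains the cut bound, up to a constant factor and an additive $O(\log^3n)$ rounds, provided that nodes which have decoded may re-encode. Without re-encoding, the worst-case loss for $m\geq\log^3n$ is of order $\log\log n$.

Several problems remain open. Our schedules are computed centrally, and we do not know whether nodes which are unaware of the graph can achieve the same latency. The proof of Lemma~\ref{lem:structure} uses edges in both directions, so it does not cover directed networks, nor links which change from round to round. We do not know whether the additive term can be removed without cutting packets into pieces. Finally, the best constant factor for blocks of polylogarithmic length is at least $2$, and we have not determined it.

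\end{document}
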